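# A logarithmic convergence criterion for the Chebyshev–super-Halley continuation method

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the convex combination, with parameter $\alpha\in[0,1]$, of the Chebyshev and super-Halley methods in Banach spaces, assuming that the second derivative is bounded and $\omega$-continuous. Prashanth and Gupta proved semilocal convergence when the Kantorovich parameter satisfies $a_0\le0.380778$ and a second parameter $b_0$, measuring $\omega$, is small enough. We prove a theorem that contains theirs and gives an explicit condition on $\omega$ for every $a_0<1/2$. For a fixed Hölder exponent it allows $b_0$ of order $1/\log\frac1{1-2a_0}$ as $a_0\to1/2$, whereas the usual recurrence relations and majorants require $b_0=O(1-2a_0)$. For $\alpha=0$ and $\alpha=1$, and every concave $\omega$ not exceeding twice the bound on the second derivative, the condition is also necessary, up to an absolute constant, for convergence to be guaranteed. Two examples compare the criteria.

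*Mathematics Subject Classification.* 65J15, 47J25.

*Key words and phrases.* Nonlinear operator equations, $\omega$-continuity, recurrence relations, Kantorovich condition, a priori error bounds.

## 1. Introduction

Consider the equation
$$F(x)=0,\tag{1}$$
where $F$ is a twice Fréchet differentiable map from an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$. Let $\beta$, $\eta$ and $M$ bound $\|F'(x_0)^{-1}\|$, $\|F'(x_0)^{-1}F(x_0)\|$ and $\sup_\Omega\|F''\|$. By Kantorovich's theorem [14], Newton's method converges from $x_0$ if $a_0=M\beta\eta\le1/2$ and $\Omega$ contains a suitable ball. Third order methods evaluate $F''$, so their convergence theorems usually involve a modulus of continuity $\omega$ of $F''$ and the parameter $b_0=\beta\eta\,\omega(\eta)$.

For Lipschitz continuous $F''$, recurrence relations were developed by Candela and Marquina [2] for Chebyshev's method and by Gutiérrez and Hernández [9] for the super-Halley method. The Chebyshev–Halley family is treated by majorization in [8], and Halley's method by general majorants in [15]. Hernández and Salanova [13] studied Chebyshev's method under a Hölder condition. Hernández and Romero [11] studied a large class of third order methods with a general $\omega$.

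The convex combination of the Chebyshev and super-Halley methods goes back to Ezquerro, Gutiérrez and Hernández [5, 6]. Prashanth and Gupta [17] proved its convergence under $\omega$-continuity, for $a_0\le0.380778$ and $b_0$ below an explicit function of $a_0$.

For a fixed Hölder exponent, the criteria known to us that use only $M,\beta,\eta,\omega$ either keep $a_0$ away from $1/2$ or require $b_0=O(1-2a_0)$. Tolerances of the same order occur in the robust Kantorovich theorem of Ferreira and Svaiter [7]. Criteria using further data, such as the separate bound on $F''(x_0)$ in [8, 12], are compared here only when those data are estimated by $M$.

Our purpose is to show that the true dependence on $1-2a_0$ is logarithmic. For $0<a_0<1/2$ put
$$N=\Big\lceil\log_7\frac1{1-2a_0}\Big\rceil,\qquad \bar\omega(t)=\frac1t\int_0^t\omega(r)\,dr,\qquad \Lambda=\frac{N+4}{M}\sum_{n=0}^{N-1}\bar\omega(2^{-n}\eta).\tag{2}$$
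Theorem 1 gives a convergence test that holds under the hypotheses of [17], and also whenever $\Lambda\le1/16$. It applies to every $\alpha\in[0,1]$, provided $\Omega$ contains the appropriate ball.

Theorem 2 is a converse for $\alpha\in\{0,1\}$ and concave $\omega\le2M$. If $\Lambda$ exceeds an absolute constant, the method breaks down for some operator on a finite-dimensional real space. Thus, for these moduli, a criterion valid for the whole family can improve on $\Lambda\le1/16$ by at most a constant factor. We do not claim optimality for an individual $\alpha\in(0,1)$.

The proof compares the iteration with a second one that does not use $F''$ and preserves the Kantorovich condition exactly. The suitably scaled distance between the two is not amplified to first order. It can therefore be controlled during the at most $N$ steps needed to reach the region of fast convergence.

Section 2 derives the recurrence relations. Section 3 proves the convergence theorem and its converse. Section 4 gives two examples, and Section 5 concludes.

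## 2. Recurrence relations

Fix $\alpha\in[0,1]$ and write $L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$. The continuation method is
$$\begin{aligned}y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=y_n+\tfrac12L_F(x_n)\big[(1-\alpha)I+\alpha(I-L_F(x_n))^{-1}\big](y_n-x_n).\end{aligned}\tag{3}$$
For $\alpha=0$ the last inverse is omitted, giving Chebyshev's method. For $\alpha=1$ we obtain the super-Halley method.

Let $M,\beta,\eta>0$ with $a_0<1/2$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. We assume:

- **C1.** $F'(x_0)$ is invertible and $\|F'(x_0)^{-1}\|\le\beta$.
- **C2.** $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.
- **C3.** $\|F''(x)\|\le M$ for $x\in\Omega$.
- **C4.** $\|F''(x)-F''(y)\|\le\omega(\|x-y\|)$ for $x,y\in\Omega$.

Put $K=M\beta$, $\Delta=\sqrt{1-2a_0}$ and
$$w(t)=\min\{2,\ \omega(t/K)/M\},\qquad W_1(s)=\int_0^sw(t)\,dt,\qquad W_2(s)=\int_0^sW_1(t)\,dt.$$
The method is invariant under replacing $F$ by $x\mapsto KF'(x_0)^{-1}F(x_0+x/K)$. **In all proofs we therefore assume that**
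$$x_0=0,\quad F'(0)=I,\quad\|F(0)\|\le a_0,\quad\|F''\|\le1,\quad\|F''(x)-F''(y)\|\le w(\|x-y\|).\tag{4}$$
The Banach lemma then gives $\|F'(x)^{-1}\|\le1/(1-\|x\|)$ for $x\in\Omega$ with $\|x\|<1$.

For $0<s<m$ define
$$E(m,s)=\frac{s^2}2\Big(\frac{1-\alpha}m+\frac\alpha{m-s}\Big),\qquad \rho(m,s)=(1-\alpha)\frac{s^3}{2m}+\frac12E(m,s)^2,$$
$$V(m,s)=W_2(s)+\frac{s^2W_1(s)}{2(m-s)},\qquad P(m,s)=\rho(m,s)+(1-\alpha)W_2(s)+\alpha V(m,s).$$
Let $q(c)=1-c-E(1,c)$. This function decreases, and $q(1/2)=(3-\alpha)/8$. Expanding the square gives
$$(m-s-E(m,s))^2-2\rho(m,s)=m^2-2ms.\tag{5}$$

The first pair of sequences does not involve $\omega$. Starting from $\mu_0=1$ and $\sigma_0=a_0$, set
$$\mu_{n+1}=\mu_n-\sigma_n-E(\mu_n,\sigma_n),\qquad\sigma_{n+1}=\frac{\rho(\mu_n,\sigma_n)}{\mu_{n+1}},\qquad h_n=\frac{\sigma_n}{\mu_n}.$$
By (5) and induction,
$$\mu_n^2(1-2h_n)=\Delta^2,\qquad0<h_n<\tfrac12,\qquad\mu_{n+1}\ge\tfrac{3-\alpha}8\mu_n,\qquad\sigma_{n+1}\le\tfrac38\sigma_n.\tag{6}$$
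For the last inequality, note that $\sigma_{n+1}/\sigma_n=\rho(1,h_n)/(h_nq(h_n))$. This increases with $h_n$ and equals $q(1/2)$ at $h_n=1/2$. It follows from (6) that $\mu_n$ decreases to $\Delta$.

Next, starting from $m_0=1$, $s_0=a_0$ and $d_0=0$, set
$$\begin{aligned}
d_n'&=\frac{d_n(\sigma_n+d_n/2)}{m_n},\qquad m_n'=\max\{m_n-s_n,\ \mu_n-\sigma_n-d_n'\},\\
d_{n+1}&=\frac{1-\alpha}{m_n}\Big[d_n'\Big(\sigma_n+d_n+\frac{d_n'}2\Big)+\frac{d_n\sigma_n^2}{2\mu_n}+W_2(s_n)\Big]\\
&\quad+\frac\alpha{m_n'}\Big[d_n'\Big(\frac{\sigma_n^2}{2(\mu_n-\sigma_n)}+\frac{d_n'}2\Big)+V(m_n,s_n)\Big],\\
m_{n+1}&=\max\{m_n-s_n-E(m_n,s_n),\ \mu_{n+1}-d_{n+1}\},\\
s_{n+1}&=\min\{P(m_n,s_n)/m_{n+1},\ \sigma_{n+1}+d_{n+1}+d_{n+1}'\}.
\end{aligned}\tag{7}$$
Call an index $n$ *admissible* if all earlier indices are admissible, $m_n>0$, and $s_n<m_n$. When every index is admissible, put
$$R=\sup_n\max\{1-\Delta,\ 1-m_n,\ 1-m_n'\}\le1.$$

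**The comparison iteration.** Starting from $z_0=0$, define
$$\tilde y_n=z_n-F'(z_n)^{-1}F(z_n),\qquad z_{n+1}=\tilde y_n+(1-\alpha)\tilde e_0+\alpha\tilde e_1,$$
where $\tilde e_0=-F'(z_n)^{-1}F(\tilde y_n)$ and $\tilde e_1=-F'(\tilde y_n)^{-1}F(\tilde y_n)$. This combines the classical two-step method with frozen derivative [16] and two Newton steps. If the closed ball $\overline{\mathcal B}(0,1-\Delta)$ lies in $\Omega$, then

**(I)** $\quad\|z_n\|\le1-\mu_n,\qquad\|F(z_n)\|\le\mu_n\sigma_n,\qquad\|z_{n+1}-z_n\|\le\mu_n-\mu_{n+1}.$

Indeed, the first two inequalities at index $n$ give
$$\|\tilde y_n-z_n\|\le\sigma_n,\quad\|F(\tilde y_n)\|\le\frac{\sigma_n^2}2,\quad\|\tilde e_0\|\le\frac{\sigma_n^2}{2\mu_n},\quad\|\tilde e_1\|\le\frac{\sigma_n^2}{2(\mu_n-\sigma_n)}.$$
These give the third inequality and the bound on $\|z_{n+1}\|$. Moreover,
$$F(\tilde y_n)+F'(\tilde y_n)(z_{n+1}-\tilde y_n)=(1-\alpha)\big(F'(\tilde y_n)-F'(z_n)\big)\tilde e_0,$$
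so $\|F(z_{n+1})\|\le\rho(\mu_n,\sigma_n)$. This proves (I) by induction. Hence $z_n$ converges to a zero $x^*$ of $F$, and
$$\|x^*-z_n\|\le\mu_n-\Delta,\qquad\|x^*\|\le1-\Delta.\tag{8}$$

**One step of the method.** Let $x,y,x^+$ be consecutive points in (3), and put $\delta=y-x$. Suppose that $\|F'(x)^{-1}\|\le1/m$ and $\|\delta\|\le s<m$. Since $F'(x)(I-L_F(x))=F'(x)+F''(x)\delta$, the step is defined. It can be written $x^+=y+(1-\alpha)e_0+\alpha e_1$, where
$$F'(x)e_0=\big(F'(x)+F''(x)\delta\big)e_1=-\tfrac12F''(x)\delta^2.\tag{9}$$
Thus $\|e_0\|\le s^2/(2m)$, $\|e_1\|\le s^2/(2(m-s))$ and $\|x^+-y\|\le E(m,s)$.

If $y\in\Omega$, the mean value inequality shows that
$$R_1=F'(y)-F'(x)-F''(x)\delta,\qquad R_2=F(y)-\tfrac12F''(x)\delta^2$$
satisfy $\|R_i\|\le W_i(s)$. By (9),
$$F(y)+F'(y)e_0=R_2+(F'(y)-F'(x))e_0,\qquad F(y)+F'(y)e_1=R_2+R_1e_1.\tag{10}$$
These vectors have norms at most $W_2(s)+s^3/(2m)$ and $V(m,s)$, respectively. If also $x^+\in\Omega$, expansion at $y$ gives
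$$\|F(x^+)\|\le P(m,s).\tag{11}$$

**The coupled estimates.** Suppose that every index is admissible and $\overline{\mathcal B}(0,R)\subseteq\Omega$. Then, for all $n\ge0$,

**(II)** $\quad\|x_n\|\le1-m_n,\qquad\|x_n-z_n\|\le d_n$;

**(III)** $\quad\|y_n-\tilde y_n\|\le d_n',\qquad\|y_n-x_n\|\le s_n,\qquad\|y_n\|\le1-m_n'$;

**(IV)** $\quad\|x_{n+1}-x_n\|\le s_n+E(m_n,s_n),\qquad\|F(x_{n+1})\|\le P(m_n,s_n)$.

To prove these, first note that if $x,z\in\Omega$ and $F(z)+F'(z)(v-z)=0$, then
$$\|F(x)+F'(x)(v-x)\|\le\|x-z\|\,\|v-z\|+\tfrac12\|x-z\|^2.\tag{12}$$
This holds because the vector on the left equals $[F(x)+F'(x)(z-x)-F(z)]+(F'(x)-F'(z))(v-z)$.

Statement (II) is trivial for $n=0$. Assume it at $n$, together with (IV) at $n-1$ if $n\ge1$. Applying (12) to $(x_n,z_n,\tilde y_n)$ gives $\|y_n-\tilde y_n\|\le d_n'$. Consequently $\|y_n-x_n\|$ is bounded both by $\sigma_n+d_n+d_n'$ and by $\|F(x_n)\|/m_n$, hence by $s_n$. Estimating $\|y_n\|$ from either $x_n$ or $\tilde y_n$ completes (III). The first part of (IV) follows from (9).

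Now write $x,y,z,\tilde y$ for the points of index $n$. We have
$$F'(x)(y+e_0-\tilde y-\tilde e_0)=\big[F(\tilde y)-F(y)-F'(x)(\tilde y-y)\big]-\big(F'(x)-F'(z)\big)\tilde e_0+R_2.$$
The bracket has norm at most
$$d_n'\int_0^1\|\tilde y+t(y-\tilde y)-x\|\,dt\le d_n'(\sigma_n+d_n+d_n'/2).$$
Likewise,
$$F'(y)(y+e_1-\tilde y-\tilde e_1)=\big[F(y)+F'(y)e_1\big]-\big[F(y)+F'(y)(\tilde y+\tilde e_1-y)\big].$$
Here the first bracket is bounded by (10), and the second by (12) applied to $(y,\tilde y,\tilde y+\tilde e_1)$.

Since $\|F'(x)^{-1}\|\le1/m_n$ and $\|F'(y)^{-1}\|\le1/m_n'$, taking the convex combination gives $\|x_{n+1}-z_{n+1}\|\le d_{n+1}$. Estimating $\|x_{n+1}\|$ from either $x_n$ or $z_{n+1}$ gives (II) at $n+1$. Thus $x_{n+1}\in\Omega$, and (11) completes (IV) and the induction.

## 3. Convergence analysis

Write $c_n=s_n/m_n$. Our test is that, for some admissible index $k$,
$$q(c_k)>0\quad\text{and}\quad P(m_k,s_k)\le m_ks_k\,q(c_k)^2.\tag{13}$$
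We also write $\bar w(s)=W_1(s)/s$, which is a nondecreasing function.

**Lemma 1.** *If (13) holds, then every index is admissible, and $s_n$, $E(m_n,s_n)$ and $P(m_n,s_n)$ tend to zero at least geometrically.*

*Proof.* We have $P(m,s)=ms\,G(s/m,s)$, where
$$G(c,s)=\frac{\rho(1,c)}c+c\int_0^1(1-t)w(ts)\,dt+\frac{\alpha c^2}{2(1-c)}\bar w(s).$$
This function is nondecreasing in both variables. If $n$ is admissible and $q(c_n)>0$, then (7) gives
$$m_{n+1}\ge m_nq(c_n)>0,\qquad s_{n+1}\le s_n\frac{G(c_n,s_n)}{q(c_n)},\qquad c_{n+1}\le c_n\frac{G(c_n,s_n)}{q(c_n)^2}.\tag{14}$$
By induction, $c_{n+1}\le c_n$ and $s_{n+1}\le q(c_k)s_n$ for $n\ge k$. Since $m_n\le1$ and $c_n\le c_k<1$, both $E(m_n,s_n)$ and $P(m_n,s_n)$ are $O(s_n)$. ∎

**Lemma 2.** *Put $\theta_n=d_n/\mu_n$. If the indices below $n$ are admissible and $\theta_n\le1/20$, then $n$ is admissible and*
$$m_n\ge\tfrac{19}{20}\mu_n,\qquad s_n\le\sigma_n+\tfrac7{90}\mu_n,\qquad\theta_{n+1}\le\frac{\theta_n}{1-4\theta_n}+4\bar w(s_n).\tag{15}$$

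*Proof.* Drop the index $n$ and put $\psi=\theta/(1-2\theta)\le1/18$. From (7) and $h<1/2$,
$$m\ge(1-\theta)\mu,\qquad d'\le\frac{\theta(1+\theta)}{2(1-\theta)}\mu\le\frac\psi2\mu,\qquad m'\ge\frac{1-\psi}2\mu.$$
The first two claims in (15) follow. In particular $s\le0.58\mu<m$, so $n$ is admissible, and $m'\ge0.47\mu$.

Since $W_2(s)\le s^2\bar w(s)/2$, we have
$$W_2(s)\le V(m,s)\le\frac{s^2m}{2(m-s)}\bar w(s).\tag{16}$$
The right side is at most $0.44\mu^2\bar w(s)$. So the terms $W_2$ and $V$ together contribute at most $\mu\bar w(s)$ to $d_{n+1}$.

The remaining terms with the factor $1-\alpha$, divided by $(1-\alpha)\mu$, are at most
$$\frac1{1-\theta}\Big[\frac\psi4\Big(1+2\theta+\frac\psi2\Big)+\frac\theta8\Big]\le\frac\theta{8(1-\theta)}\Big[\frac2{(1-2\theta)(1-\frac52\theta)}+1\Big]\le\frac38\,\frac\theta{1-4\theta}.$$
We used $1+2\theta+\psi/2\le(1-\frac52\theta)^{-1}$ and $(2+\theta)(1-2\theta)(1-\frac52\theta)\ge2(1-4\theta)$.

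The remaining terms with the factor $\alpha$, divided by $\alpha\mu$, are at most
$$\frac{\psi(1+\psi)}{4(1-\psi)}\le\frac\psi{4(1-2\psi)}=\frac14\,\frac\theta{1-4\theta}.$$
Therefore
$$d_{n+1}\le\mu\Big[\frac{3-\alpha}8\,\frac\theta{1-4\theta}+\bar w(s)\Big].$$
Now divide by $\mu_{n+1}\ge(3-\alpha)\mu/8\ge\mu/4$. ∎

**Lemma 3.** *If $\Lambda\le1/16$, then (13) holds for some $k\le N$.*

*Proof.* If $h_n>1/3$, then (6) gives
$$\Delta^2=\frac{1-2h_n}{h_n^2}\sigma_n^2<3\sigma_n^2\le\frac34\Big(\frac9{64}\Big)^n<7^{-n},$$
so $n<N$. Hence the first index $k$ with $h_k\le1/3$ satisfies $k\le N$.

Put $p_n=4\bar w(2^{-n}a_0)$ and $S=\sum_{n<N}p_n$. The hypothesis gives $S\le1/(4(N+4))$.

Suppose that $n<k$ and Lemma 2 applies at $n$. If $n\ge1$, then $\mu_n<3\sigma_n$ yields
$$s_n\le\tfrac43\sigma_n\le\tfrac43\big(\tfrac38\big)^na_0\le2^{-n}a_0.$$
Also $s_0=a_0$. In either case $\theta_{n+1}\le\theta_n/(1-4\theta_n)+p_n$. Starting from $\theta_0=0$, induction gives
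$$\theta_n\le\frac{p_0+\dots+p_{n-1}}{1-4(n-1)S}\le\frac S{1-4(N-1)S}\le\frac1{20}\qquad(1\le n\le k).$$
Thus $k$ is admissible, $s_k\le\frac{37}{90}\mu_k$, and $c_k<0.44$.

We also have $s_k\le a_0$. This is trivial for $k=0$, and for $k\ge1$ it follows from $a_0>1/3$ and $\mu_k<2/3$. Hence $\bar w(s_k)\le\bar w(a_0)\le1/80$. Using (16) and monotonicity, with $c=0.44$, we get
$$G(c_k,s_k)\le\frac{c^2}2+\frac{c^3}{8(1-c)^2}+\frac c{160(1-c)}<0.14.$$
On the other hand, $q(c_k)\ge1-c-c^2/(2(1-c))>0.38$, and $0.38^2>0.14$. ∎

**Theorem 1.** *Let $\alpha\in[0,1]$, and let $F$ be twice Fréchet differentiable on the open convex set $\Omega$ and satisfy C1–C4 with $a_0<1/2$. Assume that (13) holds for some admissible $k$. This is the case, in particular, if*
$$\Lambda\le\tfrac1{16}.$$
*Assume also that $\overline{\mathcal B}(x_0,R/K)\subseteq\Omega$, where $R\le1$ is defined after (7).*

*Then the method (3) is well defined, and its points $x_n,y_n$ remain in this ball. The iterates converge to a solution $x^*\in\overline{\mathcal B}(x_0,(1-\Delta)/K)$ of (1), which is the only solution in $\mathcal B(x_0,(1+\Delta)/K)\cap\Omega$. The errors $\epsilon_n=\|x_n-x^*\|$ satisfy*
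$$K\epsilon_n\le\min\Big\{\mu_n-\Delta+d_n,\ \sum_{j\ge n}\big(s_j+E(m_j,s_j)\big)\Big\}\tag{17}$$
*and*
$$\epsilon_{n+1}=O\big(\epsilon_n^2\,\omega(2\epsilon_n)+(1-\alpha)\epsilon_n^3+\epsilon_n^4\big).\tag{18}$$
*Thus the $Q$-order is at least $2$, and at least $2+p$ if $\omega(t)=O(t^p)$ with $0<p\le1$.*

*Proof.* The sufficiency of $\Lambda\le1/16$ is Lemma 3. By Lemma 1, statements (I)–(IV) hold for all $n$, and $x_n$ converges to a zero of $F$ of norm at most $1$.

Let $x^*$ be the zero in (8), and let $y^*\in\Omega$ be any zero with $\|y^*\|<1+\Delta$. Then
$$\Big\|I-\int_0^1F'(x^*+t(y^*-x^*))\,dt\Big\|\le\frac{\|x^*\|+\|y^*\|}2<1.$$
The integral is therefore invertible. It annihilates $y^*-x^*$, so $y^*=x^*$. This proves uniqueness and identifies the limit. The bound (17) follows from (8), (II) and (IV).

For large $n$ we have $\|x_n\|\le1-\Delta/2$. Hence $\|y_n-x^*\|\le\epsilon_n^2/\Delta$, and eventually $\|y_n-x_n\|\le2\epsilon_n<\Delta/2$. Unless $x_n=x^*$ already, (11) gives
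$$\tfrac\Delta2\,\epsilon_{n+1}\le\|F(x_{n+1})\|\le P(\Delta/2,2\epsilon_n).$$
This proves (18). ∎

The existence and uniqueness radii are Kantorovich's. They cannot be improved, since $a_0-t+t^2/2$ has the zeros $1\pm\Delta$.

**Remark 1 (the theorem of [17] is contained in the case $k=0$).** By (5), the test at $k=0$ reads
$$2W_2(a_0)+\frac{\alpha a_0^2}{1-a_0}W_1(a_0)\le(1-2a_0)\big(1-q(a_0)^2\big).\tag{19}$$
In [17] one takes $\chi\le1$ with $\omega(tr)\le\chi(t)\omega(r)$ for $t\in[0,1]$, and sets $A=\int_0^1(1-t)\chi(t)\,dt$. The condition on $b_0$ is used there in the form $g(a_0,b_0)\le q(a_0)^2$, where
$$g(c,b)=\frac{\alpha c^2}{2(1-c)}+Ab\,\frac{1+(\alpha-1)c}{1-c}+E(1,c)+\frac{E(1,c)^2}{2c}.$$
Since $\bar w\le2$, comparison of terms gives $G(c,s)\le g\big(c,\,c\,\omega(s/K)/M\big)$. So that condition implies (19).

The same comparison and (14) show inductively that the step bounds in (IV) do not exceed those in [17, (16)]. Finally, $R\le\sum_j(s_j+E(m_j,s_j))$. For $1-m_n$ and $1-m_n'$ this follows from (7), and for $1-\Delta$ it follows by applying (17) to the scalar quadratic above. Hence we require no larger ball than [17] does.

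**Remark 2.** Keeping only the first entries of the maxima and minimum in (7) gives recurrence relations of the usual kind. By (5), the quantity $m_n^2-2m_ns_n$ then decreases by at least $2W_2(s_n)$ at each step. Once it is negative, $s_n$ cannot tend to zero. Such relations therefore require
$$2W_2(a_0)\le1-2a_0.\tag{20}$$
The comparison with $z_n$ is what removes this restriction.

### 3.1. On the optimality of the criterion

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\alpha\in\{0,1\}$, let $M,\beta,\eta>0$ satisfy $a_0<1/2$, and let $\omega$ be concave and nondecreasing with $0\le\omega\le2M$. Suppose that $\Lambda\ge C$.*

*Then there are a finite-dimensional real normed space $X$ and a $C^2$ map $F:X\to X$, satisfying C1–C4 with $\Omega=X$ and $x_0=0$, for which (3) breaks down. That is, at some iterate either $F'(x_n)$ is singular, or $\alpha=1$ and $I-L_F(x_n)$ is singular.*

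The example is a triangular system in which each step reaches new coordinates. This device is familiar from oracle lower bounds [1], and the arrangement in levels was suggested by the description of Newton iterates through tree dimension in [4]. We do not try to make $C$ small.

*Proof.* It suffices to construct $F$ satisfying (4). Since $\Lambda\le2N(N+4)$, choosing $C$ large makes $N$ as large as we need.

**Step 1: parameters.** Put
$$T=\lfloor N/(4\cdot10^6)\rfloor\ge4,\qquad J=2\cdot10^6\,T\le N/2,\qquad U=\frac1{8T}.$$
Let
$$\nu_n=E(\mu_n,\sigma_n),\qquad\lambda_0=0,\qquad\lambda_n=\frac{\nu_{n-1}}{\mu_n}\ \ (n\ge1),\qquad\lambda_n'=\frac{h_n}{1-h_n}.$$
Set $\ell_n=3\lambda_n$ if $\alpha=0$, and $\ell_n=\lambda_n\lambda_n'$ if $\alpha=1$.

For $n\ge1$ we have $\lambda_n=E(1,h_{n-1})/q(h_{n-1})$. This is a smooth increasing function of $h_{n-1}$, whose value at $1/2$ is $1/3$ for $\alpha=0$ and $1$ for $\alpha=1$. By (6), $1-2h_n\le16^n\Delta^2\le7(4/7)^N$ for $n\le J$. Hence, for large $N$,
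$$h_n\ge\tfrac49,\qquad\ell_n\le1\quad(n\le J),\qquad\ell_1\cdots\ell_J\ge\tfrac12.\tag{21}$$

In particular $\sigma_n\ge\frac124^{-n}a_0$ for $n\le J$. Concavity and monotonicity of $w$ give
$$\sum_{n<T}w(\sigma_n)\ge\frac14\sum_{n<2T}w(2^{-n}a_0)\ge\frac T{2N}\sum_{n<N}w(2^{-n}a_0)\ge\frac{T\Lambda}{2N(N+4)}.$$
For large $C$ this is at least $8/T=64U$. We can therefore choose numbers $\varepsilon_n$ with
$$0\le\varepsilon_n\le w(\sigma_n)/64,\qquad\sum_{n<T}\varepsilon_n=U,\qquad\varepsilon_n=0\quad(n\ge T).$$

Define $\varphi_n:\mathbb R\to\mathbb R$ by
$$\varphi_n(0)=\varphi_n'(0)=0,\qquad\varphi_n''(r)=\varepsilon_n\max\{0,\ 1-64|r|/\sigma_n\}.$$
By concavity, $\varepsilon_n\min\{1,64t/\sigma_n\}\le w(t)$, so $\varphi_n''$ has modulus $w$. For $r\ge\sigma_n/2$ the function $\varphi_n$ is affine, and
$$0\le2\varphi_n(r)/r^2\le\varepsilon_n/32.\tag{22}$$
Finally, let $\gamma\in[0,1]$, to be chosen in Step 5. Put $\gamma_n=\gamma$ for $T\le n<2T$, and $\gamma_n=0$ otherwise.

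**Step 2: the operator.** Let $X$ consist of the vectors $x=(u_0,v_0,\dots,u_J,v_J)$ with blocks in $\mathbb R^3$, normed by
$$\|x\|=\sum_n\big(\|u_n\|_\infty+\|v_n\|_\infty\big).$$
The components of a block carry superscripts $(0),(1),(2)$. Blocks are multiplied componentwise, and $\mathbf 1=(1,1,1)$.

Put $D_0=\mathbf 1$ and $S_0=a_0\mathbf 1$. For $n\ge1$ put
$$D_n=\Big(1-\sum_{j\le n-1}u_j^{(0)}-\sum_{j\le n-2}v_j^{(0)}\Big)\mathbf 1-v_{n-1},$$
$$S_n=\Big[(1-\alpha)u_{n-1}^{(0)}v_{n-1}^{(0)}+\tfrac12\big(v_{n-1}^{(0)}\big)^2\Big]\mathbf 1-\frac{\gamma_n}4\big(v_{n-1}^{(0)}-v_{n-1}^{(1)}\big)^2\,(0,0,1).$$
If $\alpha=0$, let $\hat D_n=D_n$ and $\hat u_n=u_n$. If $\alpha=1$, let $\hat D_n=D_n^{(0)}\mathbf 1-u_n$ and $\hat u_n=u_n^{(0)}\mathbf 1$. Define
$$F(x)=\Big(D_nu_n-S_n,\ \ \hat D_nv_n-\tfrac12\hat u_n^2+\varphi_n\big(\hat u_n^{(1)}\big)(0,1,0)\Big)_{n=0}^J.$$
Then $F'(0)=I$ and $\|F(0)\|=a_0$.

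To check $\|F''\|\le1$, it suffices to take each of its two arguments in a single block, because $X$ is an $\ell^1$ sum.

- Two different blocks occur together in at most one product, and that product has bilinear norm at most $1$.
- The block $u_n$ paired with itself gives a product with componentwise coefficients $1,\ 1-\varphi_n'',\ 1$.
- The block $v_{n-1}$ paired with itself gives the forms $a^{(0)}b^{(0)}$ and $a^{(0)}b^{(0)}-\frac{\gamma_n}2(a^{(0)}-a^{(1)})(b^{(0)}-b^{(1)})$. At extreme points of the unit cubes the latter takes only the values $\pm1$ and $\pm(1-2\gamma_n)$. (For $\gamma_n=1$ it is the normalized CHSH form [3].)

Only the coefficients $\varphi_n''$ vary with $x$, so $F''$ has modulus $w$. Thus (4) holds.

**Step 3: the solution and some scalar sequences.** Writing $Z=(1+g)/(1+\lambda_nt)$, define
$$H_n(t,g)=\frac{Z^2}{1+\lambda_nt}\quad(\alpha=0),\qquad H_n(t,g)=\frac1{1+\lambda_n'(1-Z)}\quad(\alpha=1).$$
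The quantity $1-H_n(t,0)$ equals $1-(1+\lambda_nt)^{-3}$ for $\alpha=0$, and $\ell_nt/(1+\lambda_nt+\ell_nt)$ for $\alpha=1$. Hence
$$\ell_nt(1-2t)\le1-H_n(t,0)\le t\qquad(0\le t\le1).\tag{23}$$
Below, quantities with index $-1$ are zero.

By (8), $F$ has a zero $x^*$ with $\|x^*\|<1$. All components of $D_n(x^*)$ and $\hat D_n(x^*)$ are therefore positive. Forward substitution gives
$$u_n^*=\sigma_n(1,\bar A_n,\ast),\qquad v_n^*=\nu_n(1,1-\kappa_n,\ast),$$
where $\ast$ denotes a component that we do not need, and
$$\bar A_n=\frac1{1+\lambda_n\kappa_{n-1}},\qquad1-\kappa_n=\Big(1-\frac{2\varphi_n(r)}{r^2}\Big)H_n(\kappa_{n-1},0).$$
Here $r=\sigma_n\bar A_n$ for $\alpha=0$, and $r=\sigma_n$ for $\alpha=1$. By (22), (23) and induction, $0\le\kappa_n\le U/32$ and $\bar A_n\ge1-U$.

Define $t_n$ by $1-t_n=(1-\varepsilon_n)H_n(t_{n-1},0)$. By (23),
$$0\le t_n\le U,\qquad t_n\ge\ell_n(1-2U)t_{n-1}+(1-U)\varepsilon_n.$$
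With (21), this gives
$$t_n\ge\tfrac12(1-2U)^{2T}U\ge U/4\qquad(T-1\le n<2T).\tag{24}$$

Next define $A_n$ and $\tilde\kappa_n=\kappa_n+\bar A_n(A_n-\bar A_n)^2$ recursively. For $\alpha=1$ take $A_n=\bar A_n$, and for $\alpha=0$ take
$$A_n=\frac1{1+\lambda_nt_{n-1}}+\frac{\lambda_n(t_{n-1}-\tilde\kappa_{n-1})}{(1+\lambda_nt_{n-1})^2}.\tag{25}$$
In the latter case $|A_n-\bar A_n|\le\frac13|t_{n-1}-\kappa_{n-1}|+\frac13|t_{n-1}-\tilde\kappa_{n-1}|$. Since $U\le1/32$, induction gives in both cases
$$|A_n-\bar A_n|\le U,\qquad A_n>\tfrac12,\qquad0\le\tilde\kappa_n\le U/16.$$
None of these sequences depends on $\gamma$.

Finally, put $g_0=0$ and
$$g_n=\gamma_n\frac{\nu_{n-1}^2}{4\mu_n\sigma_n}\,t_{n-1}(t_{n-1}-2\tilde\kappa_{n-1}),\qquad1+\xi_n=H_n(-\xi_{n-1},g_n).\tag{26}$$
The recursion for $\xi_n$ continues as long as its denominators are nonzero. The fraction in $g_n$ equals $h_{n-1}/(8+2h_{n-1})\ge1/20$ for $\alpha=0$, and $1/2$ for $\alpha=1$. By (24),
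$$g_n\ge\gamma U^2/640\quad(T\le n<2T),\qquad g_n=0\quad\text{otherwise}.\tag{27}$$

**Step 4: the iterates.** We claim that, if the earlier steps are defined, step $n\le J$ breaks down exactly when a denominator in $H_n(-\xi_{n-1},g_n)$ vanishes. Otherwise $x_{n+1}$ agrees with $x^*$ in the blocks of index below $n$, vanishes in those of index above $n$, and has
$$u_n=\sigma_n(1,A_n,\ast),\qquad v_n=\nu_n(1,\ 1-t_n,\ 1+\xi_n).\tag{28}$$
Moreover, $u_n=u_n^*$ if $\alpha=1$.

Assume that $x_n$ has the stated form. For $n=0$, omit all references to earlier blocks. Let $Q$ be the quadratic Taylor polynomial of $F$ at $x_n$. By (9),
$$x_{n+1}=y_n-Q'(x_n)^{-1}Q(y_n)\quad(\alpha=0),\qquad x_{n+1}=y_n-Q'(y_n)^{-1}Q(y_n)\quad(\alpha=1).$$
(For the relation between the super-Halley method and two Newton steps, see [10].)

The Jacobians are block lower triangular, with diagonal entries given by $D_j$ and $\hat D_j$. The blocks of index below $n-1$ already solve their equations and do not move. In passing from $F$ to $Q$, the function $\varphi_n(r)$ is replaced by $\varepsilon_nr^2/2$. The function $\varphi_{n-1}$ is unaffected at the arguments that occur, since it is affine there.

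We have
$$D_n(x_n)=\mu_n(1,\ 1+\lambda_nt_{n-1},\ 1-\lambda_n\xi_{n-1}).$$
Every other diagonal block of $F'(x_n)$ equals this one, a diagonal block of $F'(x^*)$, or $\mu_n\mathbf 1$. So $F'(x_n)$ is singular exactly when $1-\lambda_n\xi_{n-1}=0$.

Otherwise, solving the linearized equations in order shows that $y_n$ has
$$u_{n-1}=u_{n-1}^*,\qquad v_{n-1}=\nu_{n-1}(1,1-\tilde\kappa_{n-1},\ast),\qquad u_n=\sigma_n\Big(1,\ \frac1{1+\lambda_nt_{n-1}},\ \frac{1+g_n}{1-\lambda_n\xi_{n-1}}\Big),$$
and that its later blocks vanish. For $\alpha=1$, the block $v_{n-1}$ is now exact. For $\alpha=0$, linearizing the square gives
$$v_{n-1}(y_n)=v_{n-1}^*-\frac{(u_{n-1}(x_n)-u_{n-1}^*)^2}{2D_{n-1}(x^*)},$$
which accounts for $\tilde\kappa_{n-1}$. The term $g_n$ comes from linearizing the last square in $S_n$.

Now consider the second correction.

*Case $\alpha=1$.* The only diagonal block of $Q'(y_n)=F'(x_n)(I-L_F(x_n))$ that can be singular is $\hat D_n(y_n)=\mu_n\mathbf 1-u_n(y_n)$. Its first two components are positive. Its last is $\mu_n-\sigma_n$ times the outer denominator of $H_n(-\xi_{n-1},g_n)$. If this is nonzero, the correction makes $u_n$ exact and gives
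$$\hat D_n(y_n)\,v_n=\tfrac12\sigma_n^2\,(1,1-\varepsilon_n,1).$$

*Case $\alpha=0$.* The correction makes $v_{n-1}$ exact and leaves $u_n^{(0)}$ unchanged. It adds
$$\frac{\mu_n\sigma_n-D_n^{(1)}(y_n)\,u_n^{(1)}(y_n)}{D_n^{(1)}(x_n)}$$
to $u_n^{(1)}$, which yields (25). It also gives
$$D_n(x_n)\,v_n=\tfrac12u_n(y_n)^2\,(1,1-\varepsilon_n,1).$$

In both cases the later blocks remain zero and (28) holds. This proves the claim.

**Step 5: the choice of $\gamma$.** Call $\gamma$ *good* if all denominators in the recursion for $\xi_n$ are positive for $n\le J$. The value $0$ is good, because then $\xi_n=0$ for all $n$.

Suppose that $1$ is good. Expanding $H_n$ in its series of nonnegative terms, and using $\lambda_n'\ge1/2$, gives $\xi_n\ge0$ and
$$\xi_n\ge\ell_n\xi_{n-1}+\tfrac12(\ell_n\xi_{n-1})^2+\tfrac12g_n.$$
By (21), the numbers $\zeta_n=\xi_n/(\ell_1\cdots\ell_n)$ satisfy
$$\zeta_n\ge\zeta_{n-1}+\tfrac14\zeta_{n-1}^2+\tfrac12g_n.$$
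By (27), $\zeta_{2T-1}\ge TU^2/1280\ge1/(10^5T)$. Goodness also gives $\ell_n\xi_{n-1}\le3\lambda_n\xi_{n-1}<3$, so $\zeta_{n-1}<6$ for $1\le n\le J$. Hence
$$\frac1{\zeta_n}\le\frac1{\zeta_{n-1}}-\frac1{4+\zeta_{n-1}}\le\frac1{\zeta_{n-1}}-\frac1{10}\qquad(2T\le n\le J).$$
Summing gives $J-2T+1<10^6T$, contrary to the choice of $J$. So $1$ is not good.

The good values form a relatively open subset of $[0,1]$. There is therefore a smallest value $\gamma^*>0$ that is not good. At $\gamma^*$, the first nonpositive denominator is a limit of positive numbers, so it is zero. By Step 4, the method breaks down for $\gamma=\gamma^*$. ∎

**Corollary.** *Let $\omega(t)=Ht^p$ with $H\ge0$ and $0<p\le1$. Under C1–C4 and the ball condition of Theorem 1, the method converges for every $\alpha\in[0,1]$ if $a_0<1/2$ and*
$$b_0\le\frac{(1+p)(1-2^{-p})\,a_0}{16(N+4)}.\tag{29}$$
*Conversely, let $\alpha\in\{0,1\}$. If $N+4\ge C$ and $b_0\ge C/(N+4)$, then the method breaks down for some $F$ satisfying C1–C4 on the whole space.*

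*Proof.* Here
$$\Lambda=\frac{(N+4)b_0}{(1+p)a_0}\sum_{n<N}2^{-np},$$
which gives the first statement. For the second, decrease $H$ until $b_0=2a_0C/(N+4)$. Then $\Lambda\ge C$ and $\omega(\eta)\le2M$. Replacing $\omega$ by $\min\{\omega,2M\}$ leaves $\Lambda$ unchanged, so Theorem 2 applies. ∎

In particular, $a_0<1/2$ alone does not guarantee convergence of the Chebyshev or super-Halley method, however small a fixed positive Lipschitz bound for $F''$ may be.

## 4. Numerical examples

**Example 1.** On $\Omega=\mathcal B(0,2)$ in the real space $C[0,1]$, consider the Hammerstein operator of mixed type
$$F(x)(s)=x(s)-u(s)-8\int_0^1\mathcal G(s,t)\,\phi(x(t))\,dt.$$
Here $\mathcal G(s,t)=\min(s,t)(1-\max(s,t))$, the function $u\ne0$ is continuous, and
$$\phi(r)=\frac{r^2}2-10^{-3}\Big(\frac4{15}|r|^{5/2}+\frac16|r|^3\Big).$$

*Solution.* Take $x_0=0$. We have $\max_s8\int_0^1\mathcal G(s,t)\,dt=1$ and $\phi''(r)=1-10^{-3}(|r|^{1/2}+|r|)$. So C1–C4 hold with
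$$M=\beta=1,\qquad\eta=a_0=\|u\|,\qquad\omega(t)=10^{-3}(\sqrt t+t).$$
For $a_0<1/2$,
$$\sum_{n\ge0}\bar\omega(2^{-n}\eta)\le10^{-3}\Big(\frac2{3(\sqrt2-1)}+\frac12\Big)<2.11\cdot10^{-3}.$$
Thus $\Lambda<1/16$ whenever $N\le25$. Since $7^{25}>10^{21}$, Theorem 1 gives convergence for all $\alpha\in[0,1]$ as soon as
$$1-2\|u\|\ge10^{-21}.$$
With the same constants, the theorem of [17] requires $\|u\|\le0.380778$. Also, $2W_2(0.49)>1.2\cdot10^{-4}$, so by (20) the uncoupled recurrence relations fail once $1-2\|u\|\le10^{-4}$.

**Example 2.** We compare the values of $b_0$ allowed when $F''$ is Lipschitz continuous.

*Solution.* For $b_0\le2a_0$ we have $W_1(a_0)=b_0/2$ and $W_2(a_0)=a_0b_0/6$. For moderate $a_0$, the test (19) is the convenient one. At $a_0=0.45$, which is outside the range of [17], it allows $b_0\le0.23$ for every $\alpha$.

Near $a_0=1/2$, condition (20) requires $b_0\le3\Delta^2/a_0$. The classical cubic majorant $a_0-t+t^2/2+b_0t^3/(6a_0^2)$ can have a positive zero only if $b_0\le3a_0^2\Delta^2/(1-\Delta)^3$. The table compares these bounds with (29).

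| $1-2a_0$ | $N$ | The cubic majorant needs | Uncoupled relations need | Sufficient by (29) |
|---|---|---|---|---|
| $10^{-4}$ | 5 | $b_0<8\cdot10^{-5}$ | $b_0<6.1\cdot10^{-4}$ | $b_0\le3.4\cdot10^{-3}$ |
| $10^{-8}$ | 10 | $b_0<8\cdot10^{-9}$ | $b_0<6.1\cdot10^{-8}$ | $b_0\le2.2\cdot10^{-3}$ |
| $10^{-16}$ | 19 | $b_0<8\cdot10^{-17}$ | $b_0<6.1\cdot10^{-16}$ | $b_0\le1.3\cdot10^{-3}$ |

## 5. Conclusions

Coupling the continuation method to an iteration free of second derivatives gives a semilocal convergence theorem that contains the theorem of Prashanth and Gupta. Under C1–C4 and the ball condition, the method converges for every $\alpha\in[0,1]$ when $a_0<1/2$ and $\Lambda\le1/16$.

For the Chebyshev and super-Halley methods, and concave $\omega\le2M$, a bound on $\Lambda$ is also necessary for such a guarantee. For these two methods and a fixed Hölder exponent, the largest admissible $b_0$ therefore has exact order $1/\log\frac1{1-2a_0}$ as $a_0\to1/2$. The best constants are not determined here, nor is the exact order for an individual $\alpha\in(0,1)$.
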